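# A sharp threshold for valid credible intervals under an empirical prior for a monotone density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin (2019) proposed a prior for a monotone density that is centered on Grenander's estimator, with a precision parameter $c$ for the mixture weights. Grenander's estimator is root-$n$ efficient for the mean and other linear functionals, and I ask whether the posterior inherits this. Under standard regularity conditions, the Bernstein–von Mises theorem holds for all smooth linear functionals if and only if $c=o(n^{2/3})$. The recommended $c$ is nearly of order $n^{5/3}$. With that choice the posterior misses the mean and the distribution function by exact order $n^{-1/3}$, and their credible intervals have coverage tending to zero. The position of the threshold is determined by the entropy of label switching.

## 1 Introduction

Consider an iid sample $X_1,\dots,X_n$ from a non-increasing density $f^\star$. The maximum likelihood estimator of Grenander (1956) converges at rate $n^{-1/3}$, but its errors cancel under integration. It yields efficient root-$n$ estimators of the distribution function and of smooth linear functionals (Kiefer and Wolfowitz, 1976; Söhl, 2015).

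Martin (2019), following the program of Martin and Walker (2019), placed a prior around this estimator. He proved a nearly optimal concentration rate for a sieve version, reported encouraging simulations, and left the validity of the credible sets open. Other Bayesian work on the model gives rates and pointwise consistency for mixture priors (Salomond, 2014; Jongbloed et al., 2021), and pointwise coverage for a projected histogram posterior (Chakraborty and Ghosal, 2022). General Bernstein–von Mises theorems for functionals (Rivoirard and Rousseau, 2012; Castillo and Rousseau, 2015; Rosa, 2026) require a prior-dependent bias to be negligible. As far as I know, that bias has not been studied for a mixture prior whose dimension and center are read off the maximum likelihood estimator.

Does a prior concentrated around an efficient estimator of the mean give a posterior that is accurate for the mean? Section 2 describes the prior. Section 3 shows that the answer changes at $c\asymp n^{2/3}$ and gives the sign and order of the bias beyond that point. The proofs are in Section 4.

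## 2 The empirical prior

For weights $\omega$ and locations $\mu$, put $\theta=(\omega,\mu)$ and
$$f_\theta(x)=\sum_{s=1}^S\omega_s\mu_s^{-1}1(x\le\mu_s).$$
Grenander's estimator $\hat f$ is the left derivative of the least concave majorant $\hat F$ of the empirical distribution function $\mathbb F_n$. It equals $f_{\hat\theta}$, with positive weights $\hat\omega_s$ and *knots* $\hat\mu_1<\dots<\hat\mu_S=X_{(n)}$. The number $S$ depends on the data.

Under the empirical prior $\Pi_n$, independently,
$$\omega\sim\mathsf{Dir}(1+c\hat\omega_1,\dots,1+c\hat\omega_S),\qquad \mu_s\sim\mathsf{Par}(\hat\mu_s,\delta),$$
where the Pareto density is $\delta\hat\mu_s^\delta\mu^{-\delta-1}1(\mu\ge\hat\mu_s)$. The inputs $c=c_n\ge0$ and $\delta=\delta_n$ are non-random. With $L_n(\theta)=\prod_if_\theta(X_i)$, the posterior is $\Pi^n(d\theta)\propto L_n(\theta)\,\Pi_n(d\theta)$. This is the "clinical" version implemented by Martin (2019), who takes
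$$c=0.01\,n^{5/3}(\log n)^{-2/3},\qquad\delta=(\log n)/20.\tag{1}$$

*Remark 1.* Each location can move only to the right of its knot, but the locations need not stay in order. Both features matter below.

## 3 Posterior distribution of linear functionals

The following is assumed throughout.

**Condition A.** The density $f^\star$ vanishes outside $[0,1]$. On $[0,1]$ it is twice continuously differentiable, with $f^\star>0$ and $f^{\star\prime}<0$. Also, $3\le\delta_n\lesssim\log n$ for large $n$.

The procedure is scale equivariant and does not use the endpoint, so $[0,1]$ is only a normalization.

Let $\mathcal A$ be the class of Lipschitz functions on $[0,\infty)$ whose restrictions to $[0,1]$ are $C^2$ and non-constant. Put $\psi_a(f)=\int af$, $\mathbb P_na=n^{-1}\sum_ia(X_i)$ and $v_a=\operatorname{var}a(X_1)$. The *Bernstein–von Mises (BvM) property* holds for $a$ if the posterior law of $\sqrt n\{\psi_a(f)-\mathbb P_na\}$ converges weakly to $\mathsf N(0,v_a)$, in probability. By the central limit theorem, equal-tailed credible intervals for $\psi_a(f)$ then have asymptotically exact coverage.

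**Theorem 1.** *The BvM property holds for every $a\in\mathcal A$ if and only if $c_n=o(n^{2/3})$.*

In particular, flat Dirichlet weights ($c=0$) give calibrated intervals, although the data are used twice.

Stochastic orders below refer to the joint law of the data and a posterior draw $f=f_\theta$. Write $Z_n\gtrsim_pr_n$ if $\lim_{\eta\downarrow0}\liminf_n\mathsf P(Z_n\ge\eta r_n)=1$. Write $Z_n\asymp_pr_n$ if, in addition, $Z_n=O_p(r_n)$. Both statements include a positive sign. Let $m(f)=\int xf(x)\,dx$.

**Theorem 2.** *Suppose $1/f^\star$ is strictly convex on $[0,1]$, as it is when $f^\star$ is log-concave. Then the BvM property holds for the mean if and only if $c_n=o(n^{2/3})$. If $c_n/n^{2/3}\to\infty$, then*
$$m(f)-m(f^\star)\asymp_pn^{-1/3}\min(1,c_n/n)^{1/2},$$
*and the equal-tailed credible interval for the mean, at any fixed level, has coverage tending to zero.*

For larger $c$, no convexity is needed.

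**Theorem 3.** *Suppose $c_n/n\to\infty$, as in (1). Let $F$ and $F^\star$ be the distribution functions of $f$ and $f^\star$. Then, for every $x\in(0,1)$,*
$$m(f)-m(f^\star)\asymp_pn^{-1/3},\qquad F^\star(x)-F(x)\asymp_pn^{-1/3}.$$
*The equal-tailed credible intervals for these quantities, at any fixed level, have coverage tending to zero.*

These results do not conflict with Martin's simulations, which concern values of the density. Moreover, the small constant in (1) makes $c/n^{2/3}$ only about $0.36$ and $0.66$ at the simulated sample sizes $100$ and $200$.

## 4 Proofs

### 4.1 General strategy

Here is the idea. There are about $N=\lceil n^{1/3}\rceil$ knots. If the locations move right by a typical distance $d\gg1/N$, a relative change of order $d$ in the weights can restore the density. This costs $e^{-cd^2}$ in prior density, but it allows about $(Nd)^S$ assignments of labels to positions. The two effects balance at $d^2=N/c$. The Dirichlet prior pulls the weights back, causing a bias $cd/n=\sqrt{cN}/n$, which reaches $n^{-1/2}$ at $c=n^{2/3}$.

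Lemma 1 controls the knots, Lemmas 2 and 3 establish the balance, and Lemma 4 converts it into a bias. Set
$$\gamma_n=c/n,\qquad\rho=\{N/\max(c,\sqrt n)\}^{1/2}\lesssim n^{-1/12},\qquad d=\max(\rho,1/N).$$
Throughout, $n$ is large and constants $C$ may change between occurrences. The norm $\|\cdot\|_2$ is that of $L_2[0,1]$, and $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. For bounded Lipschitz $g$, define
$$R(g)=\sum_s(\hat\omega_s-\omega_s)g(\mu_s),\qquad D(g)=\sum_s\hat\omega_s\{g(\mu_s)-g(\hat\mu_s)\}.$$
Since $\sum_s\omega_sg(\mu_s)=\int(xg)'f$,
$$D(g)=R(g)+\int(xg)'(f-\hat f).\tag{2}$$

I use three standard facts.

- **(F1)** $H(\hat f,f^\star)=O_p(1/N)$ (van de Geer, 2000, Section 7.4).
- **(F2)** $\|\hat F-F^\star\|_\infty\le\|\mathbb F_n-F^\star\|_\infty$ (Marshall, 1970). Hence $\int\phi\,(\hat f-f^\star)=O_p(n^{-1/2})$ for $\phi$ of bounded variation on $[0,1]$.
- **(F3)** Let $1/N\le\eta\le1$. Over functions $\phi$ on $[0,1]$ with supremum norm and variation at most $M$, and with $\|\phi\|_2\le M\eta$, one has $\mathsf E\sup_\phi|\mathbb P_n\phi-\int\phi f^\star|\le C_M\sqrt{\eta/n}$ (van der Vaart and Wellner, 1996, Theorem 2.7.5 and Lemma 3.4.2).

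Finally, $|f^{\star\prime}|$ is bounded below. So if $\hat f$ varies by at most $y$ on an interval $I\subset[0,1]$, then
$$|I|^3\le C\int_I(\hat f-f^\star)^2+Cy^2|I|.\tag{3}$$

### 4.2 The knots

That $S$ has order $n^{1/3}$ is known; see Groeneboom (2011). I also need to control small weights. Let $\Delta_s=\hat\omega_s/\hat\mu_s$ be the jump of $\hat f$ at $\hat\mu_s$.

**Lemma 1.**

*(a) $\hat f(0+)$, $1/\hat f(X_{(n)})$ and $N\|\hat f-f^\star\|_2$ are $O_p(1)$.*

*(b) Every fixed subinterval of $[0,1]$ of positive length contains $\gtrsim_pN$ knots.*

*(c) $\sum_s\Delta_s^2\min(\Delta_s,\hat\mu_s,1-\hat\mu_s)=O_p(N^{-2})$.*

*(d) $\sum_s(N\hat\omega_s)^{-1/3}=O_p(N)$, and $O_p(\log n)$ knots exceed $1-2/N$.*

*Proof.* (a) Write $F^\star(X_{(i)})=\Gamma_i/\Gamma_{n+1}$, where $\Gamma_i=E_1+\dots+E_i$ is a sum of standard exponentials, and put $X_{(0)}=0$. The $i$th spacing is within constant factors of $E_i/\Gamma_{n+1}$. The first two claims follow from the strong law, because
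$$\hat f(0+)=\max_j\frac{j}{nX_{(j)}},\qquad\hat f(X_{(n)})=\min_j\frac{j}{n(X_{(n)}-X_{(n-j)})}.$$
The third then follows from (F1).

(b) If $I$ contains $k$ knots, apply (3) with $y=0$ to its $k+1$ pieces. This gives $|I|^3/(k+1)^2\le C\|\hat f-f^\star\|_2^2$.

(c) The integral of $|y-f^\star(x)|$ over the region between the two graphs is $\frac12\|\hat f-f^\star\|_2^2$. At least half of the levels $y$ crossed by jump $s$ are at distance at least $\Delta_s/4$ from $f^\star(\hat\mu_s)$. At each such level, the region contains a horizontal segment of length $\min(\Delta_s/C,\hat\mu_s,1-\hat\mu_s)$ on which $|y-f^\star(x)|\ge\Delta_s/8$. Different jumps cross disjoint sets of levels, so (a) gives the claim.

(d) *Random walk bounds.* For an integer $w\ge1$ and real $t$, put
$$p_-(t)=\mathsf P\Big(\max_{j\le w}\Gamma_j/j\le e^{t/\sqrt w}\Big),\qquad p_+(t)=\mathsf P\Big(\min_{j\le w}\Gamma_j/j\ge e^{-t/\sqrt w}\Big).$$
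I claim that, for $t\ge0$,
$$p_\pm(t)\le C(1+t)w^{-1/2},\qquad p_\pm(-t)\le Ce^{-t/C}w^{-1/2}.\tag{4}$$
For the first bound, assume $t\le\sqrt w$, as it is otherwise trivial. Put $b=e^{t/\sqrt w}$, $r=\lfloor w/\max(1,t^2)\rfloor$ and $q_l=\mathsf P(\Gamma_j\le bj,\ j\le l)$. Sparre Andersen's identity (Feller, 1971, Section XII.7) states that
$$\sum_{l\ge0}q_lz^l=\exp\sum_{j\ge1}j^{-1}z^j\,\mathsf P(\Gamma_j\le bj).$$
By Berry–Esseen, $\mathsf P(\Gamma_j\le bj)\le\frac12+Cj^{-1/2}+C(j/r)^{1/2}$. At $z=e^{-1/r}$, the right side is thus at most $C\sqrt r$, and the left side is at least $rq_r/e$. Hence $p_-(t)\le q_r\le C/\sqrt r$. The argument for $p_+$ is the same.

For the second bound, rescale $E_1,\dots,E_w$ by $b=e^{\pm t/\sqrt w}$. Bounding the likelihood ratio on the event gives $p_\pm(-t)\le(be^{1-b})^wp_\pm(0)$, and $(be^{1-b})^w\le Ce^{-t/C}$.

*A density bound.* Fix $1\le k<n$ and define
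$$Q_-=nf^\star(X_{(k)})\max_{j\le k}\frac{X_{(k)}-X_{(k-j)}}j,\qquad Q_+=nf^\star(X_{(k)})\min_{j\le n-k}\frac{X_{(k+j)}-X_{(k)}}j.$$
Then $X_{(k)}$ is a knot exactly when $\zeta_k=\log(Q_+/Q_-)>0$. In that case $\zeta_k$ is the size of the jump of $\log\hat f$ there.

Given $X_{(1)},\dots,X_{(k)}$, the density of $\log Q_+$ is at most one. To see this, note that $Y_j=X_{(k+j)}-X_{(k)}$ are order statistics from a non-increasing density $p$, with distribution function $P$. The density of $\log\min_jY_j/j$ at $\log r$ is
$$\sum_jjr\,p_j(jr)\,\alpha_j\beta_j.$$
Here $p_j$ is the density of $Y_j$. The factors $\alpha_j$ and $\beta_j$ are the probabilities, given $Y_j=jr$, that $Y_i>ir$ for all $i<j$ and for all $i>j$, respectively.

For uniform $p$, the ballot theorem gives $\alpha_j=1/j$. By stochastic ordering, $\alpha_j\le1/j$ in general. Also,
$$yp_j(y)=j\,\frac{yp(y)}{P(y)}\,\mathsf P(Y_j\le y<Y_{j+1}),\qquad yp(y)\le P(y).$$
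So the $j$th term is at most $\mathsf P(Y_j\le jr<Y_{j+1})\beta_j$. This is the probability that $j$ is the largest index with $Y_j\le jr$, and these probabilities sum to at most one.

*Combining the bounds.* Let $\Omega_n$ be the event that $|\Gamma_{n+1}/n-1|\le1/N$ and $\Gamma_{i+N^2}-\Gamma_i\le2N^2$ for $0\le i\le n$. Chernoff bounds give $\mathsf P(\Omega_n^c)\le C/n$. Put $w=w_k=\min(k,n-k,N^2)$. On $\Omega_n$,
$$nf^\star(X_{(k)})(X_{(i)}-X_{(i-1)})=E_ie^{O(w^{-1/2})},\qquad k-w<i\le k+w.$$
For $l\in\mathbb Z$ and $\tau>0$, consider the event
$$\Omega_n\cap\{l\le\sqrt w\log Q_-<l+1,\ 0<\sqrt w\,\zeta_k\le\tau\}.$$
By independence of the $E_i$ and (4), its probability is at most $p_-(l+C)p_+(C-l)\le Cw^{-1}e^{-|l|/C}$. By the density bound, it is also at most $\tau w^{-1/2}\{p_-(l+C)+C/n\}\le C\tau w^{-1}(1+|l|)$. Summing over $l$ either the first bound or the geometric mean of the two gives
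$$\mathsf P(\Omega_n,\ 0<\sqrt{w_k}\,\zeta_k\le\tau)\le Cw_k^{-1}\min(1,\sqrt\tau).\tag{5}$$

Thus $\mathsf E(\zeta_k^{-1/3};\Omega_n,\zeta_k>0)\le Cw_k^{-5/6}$. A knot at $X_{(k)}$ has weight at least $(k/n)\zeta_k\hat f(X_{(n)})/\hat f(0+)$, and $1/\hat\omega_S=O_p(1)$. Since $\sum_k(n/k)^{1/3}w_k^{-5/6}\le CN^{4/3}$, the first claim follows. With probability tending to one, observations above $1-2/N$ have rank at least $n-CN^2$. So the second claim follows from (5) with $\tau\to\infty$. ∎

In the next two subsections, fix $\epsilon>0$ and restrict the data to an event of probability at least $1-\epsilon$. On this event, the bounds of Lemma 1 and the one use of (F3) hold with non-random constants, and $n^{-2}\le1-X_{(n)}\le C/n$. Constants may depend on $\epsilon$.

Lemma 1(d), with Hölder's inequality and $\log y\le3y^{1/3}$, gives for every set $J$ of labels
$$|J|\le CN\Big(\sum_{s\in J}\hat\omega_s\Big)^{1/4},\qquad\prod_s\min(1,N\hat\omega_s)\ge e^{-CN}.\tag{6}$$
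In particular, $N/C\le S\le CN$.

### 4.3 The marginal likelihood

Put $\mathcal M_n=\int\{L_n(\theta)/L_n(\hat\theta)\}\,\Pi_n(d\theta)$. The Dirichlet density is $\pi(\omega)=\pi(\hat\omega)e^{-V}$, where, by Pinsker's inequality,
$$V=c\sum_s\hat\omega_s\log(\hat\omega_s/\omega_s)\ge\tfrac c2\|\omega-\hat\omega\|_1^2.\tag{7}$$

**Lemma 2.** *If $c\ge\sqrt n$, then $\mathcal M_n\ge(\delta d)^Se^{-CN}$. If $c<\sqrt n$, then $\mathcal M_n\ge e^{-CN\log n}$.*

*Proof. Step 1: many orderings of the labels.* Let $U_r=\hat\omega_1+\dots+\hat\omega_r$ and $\Phi(t)=t+\rho\min(t,1-t)$. Build a permutation $\sigma$ sequentially. Given $\sigma_1,\dots,\sigma_{j-1}$, put $T_{j-1}=\sum_{i<j}\hat\omega_{\sigma_i}$ and define $r_j$ by
$$U_{r_j-1}\le\Phi(T_{j-1})<U_{r_j}.$$
Choose $\sigma_j$ among the unused labels $s\le r_j$, and give it the *base position* $x_j=\hat\mu_{r_j}\ge\hat\mu_{\sigma_j}$. The $r_j$ are non-decreasing, so the available labels have total weight
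$$W_j=U_{r_j}-T_{j-1}>\rho\min(T_{j-1},1-T_{j-1}).$$
A choice is therefore always possible. Call the resulting permutations *admissible*. They have $x_1=\hat\mu_1$ and $x_S=\hat\mu_S$.

By (6), $T_j\ge(j/CN)^4$, $1-T_j\ge\{(S-j)/CN\}^4$ and $W_1\ge(CN)^{-4}$. Since $k!/y^k\ge e^{-y}$, it follows that $\prod_jW_j\ge\rho^Se^{-CN}$.

Now choose each available label $s$ with probability $\hat\omega_s/W_j$. Every admissible permutation then has probability $\prod_s\hat\omega_s/\prod_jW_j\le(S\rho)^{-S}e^{CN}$. Hence there are at least
$$\max\{1,(S\rho)^Se^{-CN}\}\ge(Nd)^Se^{-C'N}\tag{8}$$
admissible permutations.

Let $\hat G(x)=\sum_s\hat\omega_s1(\hat\mu_s\le x)$. By the definition of $r_j$,
$$\Phi(T_{j-1})<\hat G(x)\le\Phi(T_j),\qquad x_j\le x<x_{j+1}.\tag{9}$$
Say that a label is *in transit* at $x$ if its knot is at most $x$ and its base position exceeds $x$. For $x$ as in (9), these labels have total weight $\hat G(x)-T_j\le\rho T_j\le\rho\hat G(x)\le C\rho x$. Outside $[x_1,x_S)$ there are none. By (6),
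$$\text{at most }CN(\rho x)^{1/4}\text{ labels are in transit at }x.\tag{10}$$
With Lemma 1(d), this shows that at most $CN/\log n$ base positions exceed $1-2/N$.

*Step 2: a box for each ordering.* Put $\xi_j=1/N$ if $x_j\le1-2/N$, and $\xi_j=n^{-2}$ otherwise. Let $\Theta_\sigma$ consist of the $\theta$ satisfying
$$\Big|\sum_{i\le j}\omega_{\sigma_i}-\Phi(T_j)\Big|\le\tfrac\rho2\min(\hat\omega_{\sigma_j},\hat\omega_{\sigma_{j+1}})\quad(j<S),\qquad0\le\log\frac{\mu_{\sigma_j}}{x_j}\le\xi_j\quad(j\le S).$$
On this set, $\hat\mu_s\le\mu_s\le1$ and $|\omega_s/\hat\omega_s-1|\le2\rho\le\frac12$. So $V\le c\sum_s(\omega_s-\hat\omega_s)^2/\omega_s\le8N$. By (10),
$$\delta\sum_s\log(\mu_s/\hat\mu_s)\le\delta\Big\{S/N+CN\rho^{1/4}\int_0^1x^{-3/4}dx\Big\}\le CN.$$
In the coordinates $(\omega,\log\mu)$, the prior density on $\Theta_\sigma$ is thus at least $\pi(\hat\omega)\delta^Se^{-CN}$.

Passing from weights to partial sums preserves volume. By (6) and the count at the end of Step 1, the volume of $\Theta_\sigma$ is at least $(\rho/N)^{S-1}N^{-S}e^{-CN}$. Therefore
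$$\Pi_n(\Theta_\sigma)\ge\pi(\hat\omega)(\rho/N)^{S-1}(\delta/N)^Se^{-CN}.\tag{11}$$

*Step 3: the likelihood is high on every box.* Take $\theta\in\Theta_\sigma$. Let $G_0$ and $f_0$ be the mixing distribution function and the density obtained by putting its weights at the base positions. Then $G_0=\hat G$ outside $[x_1,x_S)$, and (9) gives $|G_0-\hat G|\le2\hat\omega_{\sigma_j}$ on $[x_j,x_{j+1})$. Integration by parts gives, almost everywhere,
$$(f_0-\hat f)(x)=-\frac{(G_0-\hat G)(x)}x+\int_x^1\frac{(G_0-\hat G)(y)}{y^2}\,dy.$$
Put $l_j=\min(x_{j+1}-x_j,\hat\mu_{\sigma_j})$. By Hardy's inequality,
$$\|f_0-\hat f\|_2^2\le C\sum_{j<S}\hat\omega_{\sigma_j}^2\int_{x_j}^{x_{j+1}}x^{-2}dx\le C\sum_{j<S}\Delta_{\sigma_j}^2l_j.$$

Write $s=\sigma_j$. By (9), $\hat f$ varies by at most $2\Delta_s$ on $(x_j,x_j+l_j)$. If $l_j>C_0\Delta_s$, with $C_0$ a large constant, then (3) gives
$$\Delta_s^2l_j\le l_j^3\le C\int_{x_j}^{x_{j+1}}(\hat f-f^\star)^2.$$
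Otherwise $l_j\le C_0\min(\Delta_s,\hat\mu_s,1-\hat\mu_s)$. Lemma 1(a) and (c) now give $\|f_0-f^\star\|_2\le C/N$. The same bound holds for $f_\theta$, because $e^{-1/N}f_0(x)\le f_\theta(x)\le f_0(e^{-1/N}x)$ and $f^\star$ is Lipschitz on $[0,1]$.

The density $f_\theta$ is supported in $[0,1]$, is at most $2\hat f(0+)$, and is at least $\hat\omega_S/2$ on $(0,X_{(n)}]$. So $\phi=\log(f_\theta/f^\star)1_{(0,X_{(n)}]}$ has supremum norm and variation at most $C$, and $\|\phi\|_2\le C/N$. Expanding the logarithm gives
$$\Big|\int\phi f^\star\Big|\le CN^{-2}+C(1-X_{(n)})\le CN^{-2}.$$
By (F3), $|n\mathbb P_n\phi|\le CN$, uniformly in $\sigma$ and $\theta$. The same argument applies to $\hat f$. Hence
$$L_n(\theta)\ge e^{-CN}L_n(\hat\theta),\qquad\theta\in\Theta_\sigma.\tag{12}$$

*Step 4: no point lies in more than $e^{CN}$ boxes.* Divide $(0,1]$ into the cells $((i-1)/N,i/N]$, $i\le N-2$, and the last cell $(1-2/N,1]$. For admissible $\sigma$, let $k_i$ be the number of labels based in cell $i$, and let $M_i$ be their total $\hat\omega$-weight.

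Almost everywhere, $G_0(x)=\int_0^xf_0-xf_0(x)$. So $\|G_0-G^\star\|_2\le C/N$, where $G^\star=F^\star-xf^\star$ is Lipschitz on $[0,1]$. Extend both functions by zero to negative $x$. Since $G_0$ is monotone, its increment over a cell is at most the difference of its averages over the two adjacent intervals of length $1/N$. Thus, for $i\le N-2$,
$$M_i\le C/N+2N\int_{(i-2)/N}^{(i+1)/N}|G_0-G^\star|,\qquad\text{so}\qquad\sum_{i\le N-2}M_i^2\le C/N.$$
Any $i$ of these cells therefore carry weight at most $C(i/N)^{1/2}$. By (6), the $i$th largest of their counts is at most $C(N/i)^{7/8}$. The last cell holds at most $CN/\log n$ labels. Using $\log k!\le Ck^{9/8}$ for the other cells,
$$\sum_i\log k_i!\le CN+C\sum_{i\le N}(N/i)^{63/64}\le CN.$$
A point $\theta\in\Theta_\sigma$ determines the cell of each label's base position up to two choices. Given these cells, there are at most $\prod_ik_i!$ candidates for $\sigma$, since the $x_j$ are non-decreasing. So $\theta$ lies in at most $2^Se^{CN}$ boxes, as claimed.

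Combining this with (8), (11) and (12) gives
$$\mathcal M_n\ge\pi(\hat\omega)(\rho/N)^{S-1}(\delta d)^Se^{-CN}.$$
Since $\pi(\hat\omega)\ge1$, the second assertion follows. For the first, (7) gives $V\ge\sqrt{cS}\,\|\omega-\hat\omega\|_1-S/2$. Integrating over $\mathbb R^{S-1}$ shows that $\pi(\hat\omega)\ge e^{-S/2}(\sqrt{cS}/2)^{S-1}$. When $c\ge\sqrt n$, this is at least $(N/\rho)^{S-1}e^{-CN}$. ∎

### 4.4 Displacement of the locations

Let $\varepsilon_n=1/N$ if $c\ge\sqrt n$, and $\varepsilon_n=\sqrt{\log n}/N$ otherwise. Write $\mathsf E^n$ for posterior expectation.

**Lemma 3.**

*(a) $V=O_p(n\varepsilon_n^2)$, $H(f,f^\star)=O_p(\varepsilon_n)$ and $\int_1^\infty xf=o_p(n^{-1/2})$.*

*(b) Let $c\ge\sqrt n$. For fixed bounded Lipschitz $g$, $D(g)=O_p(d)$. If $g=g_n$ is non-decreasing, with derivative uniformly bounded away from zero on a fixed subinterval of $(0,1)$, then $D(g)\gtrsim_pd$.*

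*Proof.* Put $K=n\int\hat f\log(\hat f/f)$. Since $\log f$ is non-increasing and $\hat F\ge\mathbb F_n$, we have $\mathbb P_n\log f\le\int\hat f\log f$. Equality holds for $f=\hat f$, because $\hat F=\mathbb F_n$ at the knots (cf. Patilea, 2001). Therefore
$$L_n(\theta)/L_n(\hat\theta)\le e^{-K}.$$
By convexity, $V\{(\omega+\hat\omega)/2\}\le V(\omega)/2$. A change of variables then gives $\int e^{V/2}d\Pi_n\le2^S$. For $c<\sqrt n$, Lemma 2 yields $\mathsf E^ne^{(V+K)/2}\le e^{CN\log n}$, so $V+K=O_p(N\log n)$.

Now let $c\ge\sqrt n$. Put $u_s=\min(\mu_s-\hat\mu_s,1)$ and $D_J=\sum_{s\in J}\hat\omega_su_s$, and let $D_{\rm all}$ be the full sum. Put $\lambda=N/d\le\min(\sqrt{cN},N^2)$. Identity (2) with $g=\min(x,2)$, together with Pinsker's inequality, gives
$$\lambda D_{\rm all}\le\lambda\{2\sqrt{2V/c}+4\sqrt{2K/n}\}\le CN+(V+K)/4.\tag{13}$$
The Pareto density is at most $\delta/\hat\mu_s$. So, for $y>0$,
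$$\int e^{-yu_s}d\Pi_n\le\frac{\delta}{y\hat\mu_s}+e^{-y}\le\frac{2\delta}{y\hat\mu_s}.$$
Also $\hat\mu_s\ge U_s/\hat f(0+)$, so (6) gives $\prod_s\hat\mu_s\ge e^{-CN}$. For any $J$ and $t\ge1$, prior independence, (13), (6) and Lemma 2 now give
$$\mathsf E^ne^{(V+K)/4-(t-1)\lambda D_J}\le\frac{e^{CN}2^S}{\mathcal M_n}\,t^{-|J|}\prod_s\frac{2\delta d}{N\hat\omega_s\hat\mu_s}\le e^{CN}t^{-|J|}.\tag{14}$$
Taking $t=1$ shows that $V+K=O_p(N)$. Then $D_{\rm all}=O_p(d)$ by (13), which is the upper bound in (b).

For the lower bound, let $J$ index the knots in the left half of the given subinterval. Then $D(g)\ge D_J/C$, and $|J|\ge N/C$ by Lemma 1(b). By (14),
$$\Pi^n\{(t-1)D_J\le d\}\le e^{CN}t^{-|J|},$$
which tends to zero for a large fixed $t$. This proves (b).

The Hellinger bound follows from $H^2(f,\hat f)\le K/n$ and (F1). Finally, the likelihood is non-increasing in $\mu_s$ on $[1,\infty)$, so $\Pi^n(\mu_s>y)\le y^{-\delta}\le y^{-3}$ for $y\ge1$. Thus $\max_s\mu_s=O_p(n^{1/9})$, and
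$$\int_1^\infty xf\le H^2(f,f^\star)\max_s\mu_s=O_p(n^{-5/9}\log n).\qquad∎$$

By part (a), altering $a$ on $(1,\infty)$ by a function of at most linear growth changes $\psi_a(f)$ by $o_p(n^{-1/2})$. I make such changes without comment.

### 4.5 A score identity

The next proof uses integration by parts under the posterior, as in Rosa (2026). This is an infinitesimal form of the change of variables in Castillo and Rousseau (2015).

Let $g=g_n$ be Lipschitz and constant on $[1,\infty)$. Suppose its supremum norm and variation are bounded uniformly in $n$, and $|g'|\le Cn^{1/8}$. Define
$$Ag(x)=g(x)+\frac1{f^\star(x)}\int_x^1f^\star g'\quad(x\le1),\qquad Ag(x)=g(1)\quad(x>1).$$

**Lemma 4.** *If $c=O(n)$, there is a variable $Z=O_p(1)$ such that*
$$\psi_{Ag}(f)-\mathbb P_nAg=n^{-1/2}Z+\gamma_nR(g)+o_p(n^{-1/2}).$$
*If also $c=o(n)$ and $v_{Ag}\to v$, then the posterior law of $Z$ converges weakly to $\mathsf N(0,v)$, in probability.*

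*Proof.* Under the mixture $\theta$, let $\bar g$ and $\operatorname{var}_\theta g$ be the mean and variance of $g$ at the latent location. Let $b_\theta(x)$ and $e_\theta(x)$ be its conditional mean and variance given the observation $x$. Where $f(x)=0$, set them equal to $g(x)$ and $0$.

If $g$ is monotone, so is $b_\theta$. Splitting $g$ and $g^2$ into monotone parts shows that $b_\theta$ and $e_\theta$ have uniformly bounded supremum norm and variation.

Fix the locations and consider the flow $\omega_s(t)\propto\omega_se^{tg(\mu_s)}$. It is a translation in log-ratio coordinates, so it preserves the measure $\prod_s\omega_s^{-1}d\omega\,d\mu$. Relative to this measure, the log posterior density has derivative along the flow
$$Y=n\Big(\mathbb P_nb_\theta-\int b_\theta f\Big)+cR(g)+\sum_s\{g(\mu_s)-\bar g\}.\tag{15}$$
The derivative of $Y$ is $-\mathcal I$, where $\mathcal I=(n+c+S)\operatorname{var}_\theta g-n\mathbb P_ne_\theta$. Both are bounded for fixed data. Differentiating the posterior integral of a smooth function $\chi(Y)$ along the flow therefore gives
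$$\mathsf E^n\{Y\chi(Y)\}=\mathsf E^n\{\mathcal I\chi'(Y)\}.\tag{16}$$
In particular $\mathsf E^nY^2\le Cn$. Set $Z=-Y/\sqrt n$.

The last sum in (15) is $O_p(N)=o_p(\sqrt n)$, so it remains to replace $b_\theta$ by $Ag$. They agree beyond $1$. On $[0,1]$ we have $b_\theta f=gf+\int_x^1fg'$, whence
$$(b_\theta-Ag)f=(g-Ag)(f-f^\star)+\int_x^1(f-f^\star)g'.$$
As $b_\theta-Ag$ is bounded, this implies
$$|b_\theta-Ag|(f+f^\star)\le C|f-f^\star|+Cn^{1/8}\|f-f^\star\|_1.$$
Since $f^\star$ is bounded below on $[0,1]$, Lemma 3 gives $\|b_\theta-Ag\|_2=o_p(1)$ and
$$\int|b_\theta-Ag|\,|f-f^\star|\le Cn^{1/8}H^2(f,f^\star)=o_p(n^{-1/2}).$$
Together with (F3), these bounds prove the expansion.

If $c=o(n)$, then (F3) and the law of total variance show that $\mathcal I/n$ equals the variance of $b_\theta$ under $f$, up to $o_p(1)$. So $\mathcal I/n\to v$ in probability, and it is bounded. By (16), the posterior characteristic function $\varphi$ of $Y/\sqrt n$ satisfies
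$$|\varphi'(t)+vt\varphi(t)|\le|t|\,\mathsf E^n|\mathcal I/n-v|.$$
Hence $\varphi(t)\to e^{-vt^2/2}$ in probability. ∎

### 4.6 Proof of Theorem 3

Here $d=1/N$. Take $g(y)=\min(y,2)/2$ or $g(y)=(1-x/y)_+$. On $[0,1]$, the derivative $(yg)'$ equals $y$ or $1(y>x)$, respectively. Lemma 3 and (7) give
$$D(g)\asymp_p1/N,\qquad R(g)=O_p(\sqrt{N/c})=o_p(1/N).$$
Both orders now follow from (2) and (F2). In particular, the posterior probability that the functional lies on the stated side of its true value tends to one in probability. With probability tending to one, both endpoints of the credible interval lie on that side. ∎

### 4.7 Proofs of Theorems 1 and 2

*An expansion for $c=o(n)$.* Given $a\in\mathcal A$, taken constant beyond $1$, define on $[0,1]$
$$g_a=a+a'f^\star/f^{\star\prime},\qquad\beta=-a'(1)f^\star(1)^2/f^{\star\prime}(1).$$
Differentiation shows that $(a-g_a)f^\star=\beta+\int_x^1f^\star g_a'$. Put $h=\max(\gamma_n,n^{-1/3})^{3/8}$ and
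$$g(x)=g_a(x)+\frac\beta h\int_{1-h}^{\max(x,1-h)}\frac{dy}{f^\star(y)},\qquad0\le x\le1,$$
extended as a constant beyond $1$. Then $|g'|\le C/h\le Cn^{1/8}$, and Lemma 4 applies.

The difference $Ag-a$ vanishes on $[0,1-h]$. On $[1-h,1]$ it equals
$$\frac\beta h\int_{1-h}^x\{1/f^\star(y)-1/f^\star(x)\}\,dy=O(h),$$
and it is constant beyond $1$. Also, $\int_{1-h}^\infty|f-f^\star|=O_p(\sqrt h\,\varepsilon_n+\varepsilon_n^2)$ by Cauchy–Schwarz. Hence
$$\psi_a(f)-\mathbb P_na=n^{-1/2}Z+\gamma_nR(g)+O_p(h^{3/2}\varepsilon_n)+o_p(n^{-1/2}),\tag{17}$$
where the posterior law of $Z$ tends to $\mathsf N(0,v_a)$.

*Sufficiency.* Let $c=o(n^{2/3})$. Then $h=n^{-1/8}$, so $h^{3/2}\varepsilon_n\le n^{-25/48}\sqrt{\log n}=o(n^{-1/2})$. By (7) and Lemma 3,
$$\sqrt n\,\gamma_n|R(g)|\le C\sqrt{cV/n}=O_p(\sqrt c\,\varepsilon_n)=o_p(1).$$
So (17) gives the BvM property.

For the remaining assertions it suffices to treat subsequences along which $c\gtrsim n^{2/3}$ and $\gamma_n\to\gamma\in[0,\infty]$.

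*Case $\gamma=0$.* Suppose that $g_a'\ge0$, $g_a'\not\equiv0$ and $a'(1)\ge0$. These conditions always hold for $a=x+(1-F^\star)/f^\star$, which has $g_a=x$ and $a'(1)=0$. They hold for the mean under the hypothesis of Theorem 2, since then $g_a'=(1/f^\star)''(f^\star)^3/(f^{\star\prime})^2$.

Under these conditions $g$ is non-decreasing, and Lemma 3(b) gives $D(g)\gtrsim_pd$. Here $d\asymp\gamma_n^{-1/2}/N$ and $h\asymp\gamma_n^{3/8}$. The integral in (2) is therefore $O_p\{1/(hN)\}=o_p(d)$, so $R(g)\gtrsim_pd$. By (7), also $R(g)=O_p(d)$. Since $h^{3/2}/N=o(\gamma_nd)$, expansion (17) becomes
$$\sqrt n\{\psi_a(f)-\mathbb P_na\}=Z+B,\qquad B\asymp_p\sqrt c/N.\tag{18}$$
As $Z$ is tight and $B\gtrsim_p1$, the expectation of $\arctan(Z+B)-\arctan Z$ stays bounded away from zero. So $Z+B$ cannot have the same limit law as $Z$, and the BvM property fails. If $c/n^{2/3}\to\infty$, then (18) also gives the order stated in Theorem 2.

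*Case $0<\gamma<\infty$.* Now $d\asymp1/N$. Let $g$ be fixed, $C^2$, non-decreasing and non-constant on $[0,1]$, and constant beyond $1$. Put $a=Ag+\gamma(xg)'$ on $[0,1]$. Lemmas 3 and 4, with (2) and (F2), give
$$\psi_a(f)-\psi_a(f^\star)=\gamma_nD(g)+o_p(1/N)\asymp_p1/N.\tag{19}$$
The choice $g(x)=x$ gives $a=(1+2\gamma)x+(1-F^\star)/f^\star$, a member of $\mathcal A$ for which the BvM property fails.

For Theorem 2, I construct such a $g$ with $a'\equiv1$. Put $\kappa=(1/f^\star)'$, which is positive, increasing and $C^1$. Consider the system
$$q(x)=\gamma^{-1}\int_0^1t\{1-\kappa(tx)u(tx)\}\,dt,\qquad u(x)=u_0-\int_0^xf^\star q.$$
Eliminating $q$ gives $u=u_0-F^\star/(2\gamma)+\mathcal Tu$, where $\mathcal T$ is a positive Volterra operator on $C[0,1]$ with $\|\mathcal T^j\|\le C^j/j!$. A solution thus exists for each $u_0$, and $u(1)$ is affine in $u_0$ with slope at least one. Choose $u_0$ so that $u(1)=0$. Then $q$ is $C^1$, and
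$$u(x)=\int_x^1f^\star q,\qquad\gamma(x^2q)'=x(1-\kappa u).$$
In particular $q\not\equiv0$. Taking $g'=q$ gives $a'=\kappa u+\gamma(x^2q)'/x=1$.

It remains to check that $q\ge0$. If not, then $x^2q$, which vanishes at zero, is negative with negative derivative at some $x_0>0$. There $\kappa u>1$. As long as $q$ stays negative, $u$ and $\kappa$ increase, so $\kappa u>1$ and $x^2q$ keeps decreasing. Hence $q<0$ on $[x_0,1]$ and $u(1)\ge u(x_0)>0$, a contradiction. So (19) holds for the mean.

*Case $\gamma=\infty$.* Theorem 3 gives both the failure of the BvM property for the mean and the order of the bias.

The coverage assertion in Theorem 2 follows from the sign of the bias, as in Section 4.6. ∎

## 5 Conclusion

For smooth linear functionals, the Grenander-centered posterior is asymptotically normal and correctly centered exactly when $c=o(n^{2/3})$. Replacing the precision in (1) by any such sequence restores valid intervals for these functionals, with no change to the sampler.

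The theorems give the order of the bias but not its constant, so the limiting coverage at $c\asymp n^{2/3}$ is not determined. They also do not cover unbounded supports, the sieve version of the prior, or pointwise intervals for the density.

## References

Castillo, I. and Rousseau, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.*, 43:2353–2383.

Chakraborty, M. and Ghosal, S. (2022). Rates and coverage for monotone densities using projection-posterior. *Bernoulli*, 28:1093–1119.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Grenander, U. (1956). On the theory of mortality measurement. II. *Skand. Aktuarietidskr.*, 39:125–153.

Groeneboom, P. (2011). Vertices of the least concave majorant of Brownian motion with parabolic drift. *Electron. J. Probab.*, 16. arXiv:1011.0028.

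Jongbloed, G., van der Meulen, F., and Pang, L. (2021). Bayesian estimation of a decreasing density. *Braz. J. Probab. Stat.*, 35:392–420.

Kiefer, J. and Wolfowitz, J. (1976). Asymptotically minimax estimation of concave and convex distribution functions. *Z. Wahrsch. Verw. Gebiete*, 34:73–85.

Marshall, A. W. (1970). Discussion of Barlow and van Zwet's paper. In *Nonparametric Techniques in Statistical Inference*. Cambridge University Press.

Martin, R. (2019). Empirical priors and posterior concentration rates for a monotone density. *Sankhyā A*, 81:493–509. arXiv:1706.08567.

Martin, R. and Walker, S. G. (2019). Data-driven priors and their posterior concentration rates. *Electron. J. Stat.*, 13:3049–3081.

Patilea, V. (2001). Convex models, MLE and misspecification. *Ann. Statist.*, 29:94–123.

Rivoirard, V. and Rousseau, J. (2012). Bernstein–von Mises theorem for linear functionals of the density. *Ann. Statist.*, 40:1489–1523.

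Rosa, P. (2026). Semiparametric Bernstein–von Mises theorems from Stein's method. arXiv:2609.37939.

Salomond, J.-B. (2014). Concentration rate and consistency of the posterior distribution for selected priors under monotonicity constraints. *Electron. J. Stat.*, 8:1380–1404.

Söhl, J. (2015). Uniform central limit theorems for the Grenander estimator. *Electron. J. Stat.*, 9:1404–1423.

van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
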